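# A Short Proof of the Convergence Rate of Calvin's Global Optimization Algorithm under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvin's adaptive bisection algorithm approximates the minimum of a Wiener process with an error that decays exponentially in the square root of the number of evaluations. We give a short proof of this theorem from two properties of the Wiener path, neither of which involves the algorithm. The proof gives the rate almost surely, and for a wider range of the algorithm's parameter.

**Keywords:** global optimization, Wiener process, convergence rate.

## 1. Introduction

A probability model for an objective function suggests a way to search for its minimum: evaluate where an improvement on the best known value is most likely. Methods of this kind go back to Kushner (1962) and were given an axiomatic basis by Žilinskas (1985). For one such method, applied to a Wiener process, Calvin (2011) showed that the error after $n$ evaluations is at most $(cn)^{1/4}\exp(-\frac12\sqrt{cn})$ with probability tending to one.

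Calvin's proof has nine lemmas. It follows the scores of the subintervals from step to step, compares the path with its linear interpolant, and finds the growth of a singular integral by means of Bessel bridges and local times. Calvin *et al.* (2017) develop the same scheme to obtain polynomial rates in $L_p$. Grill *et al.* (2018) analyze a different algorithm, which takes the accuracy $\epsilon$ as input. Using Brownian meanders, they bound its expected number of evaluations by $O(\log^2(1/\epsilon))$. This is the same order, although a bound on the mean does not by itself give a fixed constant with probability tending to one.

The proof given here rests on three simplifications. The error is estimated only when a shortest subinterval is split, so no induction over the steps is needed. Each subinterval is examined only at the moment its parent is split, so its later scores play no role. Finally, the singular integral is bounded by integrating one supermartingale inequality over the starting point, so the path need not be decomposed at its minimum. We never condition on the observations. The probabilistic tools are the reflection principle, the Borel–Cantelli lemma and Itô's formula.

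Let $f$ be a standard Wiener process on $[0,1]$, with minimum $M$. Write $t_0=0$, and let $t_1,t_2,\dots$ be the evaluation points. The points $t_0,\dots,t_n$ will cut $[0,1]$ into $n$ closed intervals, called the *subintervals at time $n$*. Let $\tau_n$ be the least of their lengths, and put

$$M_n=\min_{0\le i\le n}f(t_i),\qquad \Delta_n=\min_{1\le i\le n}f(t_i)-M.$$

The length of an interval $I$ is written $|I|$.

Section 2 recalls the algorithm and states the theorem, which is proved in Section 3.

## 2. The Algorithm

Fix $\lambda>2$ and let $g(x)=\sqrt{\lambda x\log(1/x)}$. Start with $t_1=1$ and $t_2=1/2$. At time $n\ge2$, give each subinterval $I=[a,b]$ the score

$$\rho_n(I)=\frac{|I|}{h_n(a)\,h_n(b)},\qquad\text{where } h_n(t)=f(t)-M_n+g(\tau_n).$$

Then $t_{n+1}$ is the midpoint of a subinterval of highest score. Ties may be broken by any measurable rule.

**Theorem 1.** *Let $\lambda>2$ and $0<c<1/(300\lambda)$. Almost surely, $\Delta_n\le\exp(-\frac12\sqrt{cn})$ for all sufficiently large $n$. In particular,*

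$$P\left(\Delta_n\le (cn)^{1/4}\exp\left(-\tfrac12\sqrt{cn}\right)\right)\to1. \tag{1}$$

The theorem of Calvin (2011) asserts (1) for $\lambda\ge16$ and some $c>0$.

## 3. Convergence

The first two lemmas concern the path alone. Lemma 1 is a dyadic form of the easy half of Lévy's modulus of continuity; Grill *et al.* (2018) use a similar bound over all dyadic intervals. A dyadic interval is one of the form $[(i-1)2^{-j},i2^{-j}]$ with $j\ge0$ and $1\le i\le 2^j$.

**Lemma 1.** *Almost surely, the following holds for all sufficiently small $\tau\in\{2^{-m}:m\ge1\}$. If $I$ is a dyadic interval with $|I|\ge\tau$ and $a$ is either endpoint of $I$, then*

$$\max_{t\in I}|f(t)-f(a)|\le\sqrt{\lambda|I|\log(1/\tau)}.$$

*Proof.* Seen from either endpoint of $I$, the increments of $f$ form a Wiener process. By the reflection principle,

$$P\left(\max_{t\in I}|f(t)-f(a)|>r\sqrt{|I|}\right)\le2e^{-r^2/2},\qquad r>0.$$

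There are fewer than $2/\tau$ dyadic intervals of length at least $\tau$, each with two endpoints. The assertion therefore fails for a given $\tau$ with probability at most $8\tau^{\lambda/2-1}$. This is summable over $\tau=2^{-m}$, and the Borel–Cantelli lemma applies. ∎

Following Calvin (2011), we shall compare the number of evaluations with

$$Z(\epsilon)=\int_0^1\frac{dt}{(f(t)-M+\epsilon)^2},\qquad \epsilon>0.$$

A similar integral counts evaluations in Lipschitz optimization (Hansen *et al.*, 1991). Only an upper bound on $Z$ is needed. The local martingale used to obtain it is the classical one relating the Wiener process to the two-dimensional Bessel process (cf. Yor, 1980), but we use nothing from that theory.

**Lemma 2.** *Almost surely, $Z(\epsilon)\le12\log(1/\epsilon)$ for all sufficiently small $\epsilon>0$.*

*Proof.* For $x>0$ set

$$Y(x)=\sqrt{x+f(1)}\,\exp\left(\frac18\int_0^1\frac{dt}{(x+f(t))^2}\right)\quad\text{if } x+M>0,$$

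and $Y(x)=0$ otherwise. We first show that $EY(x)\le\sqrt x$.

Let $X_t=x+f(t)$, take $0<\delta<x$, and let $U$ be the process

$$\sqrt{X_t}\,\exp\left(\frac18\int_0^t\frac{ds}{X_s^2}\right)$$

stopped when $X$ first reaches $\delta$. Until that time, Itô's formula gives

$$d\sqrt{X_t}=\tfrac12X_t^{-1/2}\,df(t)-\tfrac18X_t^{-3/2}\,dt,$$

and the exponential factor cancels the drift. Thus $U$ is a positive local martingale, hence a supermartingale, and $EU_1\le\sqrt x$. Since $U_1=Y(x)$ on $\{x+M>\delta\}$, letting $\delta\downarrow0$ gives $EY(x)\le\sqrt x$.

By Tonelli's theorem, almost surely $\int_0^RY(x)\,dx<\infty$ for every positive integer $R$. Fix such a path. For $0<u\le\epsilon$,

$$Y(u-M)=\sqrt{u+f(1)-M}\;e^{Z(u)/8}\ge\sqrt u\;e^{Z(\epsilon)/8}.$$

Integrating over $u$ gives

$$\tfrac23\,\epsilon^{3/2}e^{Z(\epsilon)/8}\le\int_{-M}^{-M+\epsilon}Y(x)\,dx.$$

The right side tends to $0$ with $\epsilon$. Hence $e^{Z(\epsilon)/8}\le\epsilon^{-3/2}$ for small $\epsilon$. ∎

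The rest of the argument is deterministic. Fix a continuous path that satisfies the conclusions of Lemmas 1 and 2 and has $M<0$; almost every path does. The meaning of "large $n$" may depend on this path.

Put $\ell_n=\lambda\log(1/\tau_n)$ for $n\ge2$. This sequence is nondecreasing and exceeds $1$, and it tends to infinity because $\tau_n\le1/n$. At each point $a\in\{t_0,\dots,t_n\}$,

$$h_n(a)\ge g(\tau_n)=\sqrt{\ell_n\tau_n}, \tag{2}$$

with equality if $f(a)=M_n$. Every subinterval $I$ at a time $k\le n$ is dyadic and has length at least $\tau_n$. So for large $n$, Lemma 1 gives

$$|f(t)-f(a)|\le\sqrt{\ell_n|I|},\qquad t\in I, \tag{3}$$

for all these intervals $I$ and either endpoint $a$.

The next two lemmas start from two observations of Calvin (2011, equation (1) and Lemma 8), both rederived below. All scores are small when a shortest subinterval is split, and a subinterval next to the best point never has a very small score.

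**Lemma 3.** *For large $n$, $M_n-M\le\sqrt{2\ell_n\tau_n}$.*

*Proof.* At each step the least length either stays the same or is halved. Let $k<n$ be the last time with $\tau_k=2\tau_n$. Note that $k\to\infty$ as $n\to\infty$, so (3) holds with $k$ in place of $n$.

The subinterval split at time $k$ has length $\tau_k$, so by (2) its score is at most $1/\ell_k$. This is the highest score. Hence $\rho_k(I)\le1/\ell_k$ also for a subinterval $I$ at time $k$ that contains a global minimizer. One endpoint $a$ of $I$ therefore satisfies

$$f(a)-M_k+g(\tau_k)=h_k(a)\ge\sqrt{\ell_k|I|}\ge f(a)-M,$$

where the last inequality is (3). It follows that

$$M_n-M\le M_k-M\le g(\tau_k)=\sqrt{\ell_k\tau_k}\le\sqrt{2\ell_n\tau_n}.\qquad ∎$$

**Lemma 4.** *For large $n$, $n\le50\,\ell_n\,Z(\sqrt{\tau_n})$.*

*Proof.* We show that if $I$ is split at a time $k<n$, then

$$f(t)-M+\sqrt{\tau_n}\le5\sqrt{\ell_n|I|},\qquad t\in I. \tag{4}$$

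For $k=1$ we have $I=[0,1]$, and (4) holds for large $n$ because $f$ is bounded and $\ell_n\to\infty$. For the other splits, take $n$ so large that (3) holds and

$$M_k-M\le\sqrt{2\ell_n\tau_k},\qquad 2\le k\le n. \tag{5}$$

This is possible: Lemma 3 and $\ell_k\le\ell_n$ give (5) for all $k$ outside a fixed finite set, and $\ell_n\to\infty$ gives it on that set.

Let $2\le k<n$, and let $J$ be a subinterval at time $k$ with an endpoint where $f=M_k$. At that endpoint $h_k=\sqrt{\ell_k\tau_k}\le\sqrt{\ell_n|J|}$. At the other endpoint $h_k\le2\sqrt{\ell_n|J|}$, by (3). The interval $I$ chosen at time $k$ thus has

$$\rho_k(I)\ge\rho_k(J)\ge\frac1{2\ell_n}.$$

So one of its endpoints $a$ satisfies $f(a)-M_k\le h_k(a)\le\sqrt{2\ell_n|I|}$. Using (3), (5) and $\tau_n\le\tau_k\le|I|$, we obtain for $t\in I$

$$\begin{aligned}
f(t)-M+\sqrt{\tau_n}&=\big(f(t)-f(a)\big)+\big(f(a)-M_k\big)+(M_k-M)+\sqrt{\tau_n}\\
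&\le\big(1+\sqrt2+\sqrt2+1\big)\sqrt{\ell_n|I|},
\end{aligned}$$

which proves (4).

Each of the $n$ subintervals at time $n$ is one half of an interval $I$ that was split earlier. By (4), its contribution to the integral $Z(\sqrt{\tau_n})$ is at least

$$\frac{|I|/2}{25\,\ell_n|I|}=\frac1{50\,\ell_n}.$$

Adding these contributions proves the lemma. ∎

It remains to combine the bounds. Write $L_n=\log(1/\tau_n)$. For large $n$, Lemmas 2 and 4 give

$$n\le50\lambda L_n\cdot6L_n=300\lambda L_n^2.$$

Let $\theta=\sqrt{300\lambda c}$, so that $\theta<1$ and $\theta L_n\ge\sqrt{cn}$. Since $L_n\to\infty$, Lemma 3 gives, for large $n$,

$$M_n-M\le\sqrt{2\lambda L_n}\,e^{-L_n/2}\le e^{-\theta L_n/2}\le\exp\left(-\tfrac12\sqrt{cn}\right).$$

In particular $M_n\to M<0=f(t_0)$, so $\Delta_n=M_n-M$ for large $n$. This is the almost sure bound.

Finally, $(cn)^{1/4}\ge1$ for $n\ge1/c$. The indicator of the event in (1) therefore tends to $1$ almost surely, and (1) follows by bounded convergence. Theorem 1 is proved. ∎
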